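# PERMANENT SECANT UPDATES IN PARALLEL QUASI-NEWTON METHODS: RATE OF CONVERGENCE, LOSS OF ORDER, AND A REMEDY

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyzes the three parallel methods of Byrd, Schnabel, and Shultz that follow each secant update with an update along $q$ finite difference directions, in $n=mq$ variables. We assume exact derivative information and a Lipschitz continuous Hessian near a nondegenerate minimizer. For every $m\ge3$ we prove that the worst-case local error of each method after $k$ iterations is $\exp(-\Theta(k^2))$, with constants depending on the dimension and, for one method, on the conditioning. Thus the methods are not multi-step quadratically convergent, as their authors suspected. For the conjugate direction method the error is at most $\exp(-(1-o(1))k^2/(24(m-1)))$, and on quadratics the method reduces exactly to a method in $m$ variables. We also show that applying each of its finite difference updates twice restores termination on quadratics and $m$-step quadratic convergence. This keeps the secant updates and requires no further evaluations.

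## 1. Introduction.

This paper studies how fast a parallel quasi-Newton method converges when it retains both secant and finite difference information. The problem is

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where evaluating $f$ and its derivatives is the dominant cost. With enough processors, one can compute the products of the Hessian with $q$ directions at the same time as the gradient. If $n=mq$, these directions sweep the whole space in $m$ iterations.

Byrd, Schnabel, and Shultz (1987) considered three ways to combine this information with the secant update along the step. The step update may be omitted, used for one iteration only, or kept permanently. They proved $m$-step Q-quadratic convergence for methods of the first two kinds. Their experiments, however, clearly favored the methods of the third kind, called UPS, UBS, and CBS. They suspected that these are not $m$-step quadratically convergent. They also found no choice of directions that would preserve this property, or termination on quadratics, under permanent step updates.

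We settle the conjecture, find the rate that holds instead, and give a remedy. The results assume exact derivative information. For nonquadratic functions they are local, and require a Lipschitz continuous Hessian that is positive definite at the minimizer $x_*$. Let $e_k=\|x_k-x_*\|$.

*The rate.* For $m\ge2$, all three methods satisfy $e_k\le\exp(-ck^2)$ for some $c>0$ and all large $k$. For CBS,

$$e_k\le\exp\Big(-\frac{(1-o(1))\,k^2}{24(m-1)}\Big), \tag{1.2}$$

whatever the conditioning (Theorem 3.2). The reason is that the extra gradients reduce the dimension. On a quadratic, after one sweep, CBS with $q$ directions in $n$ variables is exactly CBS with one direction in $m$ variables (Theorem 3.1).

*The loss of order.* For every $m\ge3$ and every $q$, each method has runs on a quadratic with $e_k\ge4^{-k^2-O(k)}$ (Theorem 4.1). These runs have R-order one and are not $\ell$-step quadratically convergent for any $\ell$. For CBS with $m=3$, order one occurs on an open set of initial data, although a third of the Hessian is measured at every iteration (Theorem 4.2). For CBS the restriction $m\ge3$ is necessary.

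*The remedy.* If CBS applies each finite difference update again at the next iteration, from stored data, it becomes $m$-step Q-quadratically convergent. With unit steps it then minimizes a strictly convex quadratic in $m$ steps (Theorem 5.1).

Thus, for fixed $m\ge3$, the remedy reduces the worst-case number of iterations needed for accuracy $\varepsilon$ from order $\sqrt{\ln(1/\varepsilon)}$ to at most order $\ln\ln(1/\varepsilon)$. The power $k^2$ in (1.2) is sharp. We do not prove that the dependence on $m$ is sharp.

Closely related methods are analyzed by Byrd, Schnabel, and Shultz (1988). We claim no novelty for superlinear convergence itself, which follows from the argument of Broyden, Dennis, and Moré (1973). Upper bounds with $k^2$ in the exponent are known for greedily chosen directions (Rodomanov and Nesterov (2021)). The nearest such method is that of Jin, Koppel, Rajawat, and Mokhtari (2022), which alternates a step update with one greedy update. Its exponent has order $k^2/(n\kappa)$, where $\kappa$ is the condition number. Liu, Chen, and Luo (2023) obtain exponents of order $qk^2/n$ for greedy and random block methods without step updates. Bound (1.2) has that order for the original deterministic method.

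In the other direction, Powell (1986) analyzes slow transients of unit-step BFGS in two variables. Liu, Li, and Wen (2026) show that BFGS with exact line searches can have Q-order one, which does not exclude multi-step quadratic convergence. Doubly exponential convergence for BFGS with other curvature pairs is the subject of the preprint arXiv:2612.45875. We know of no earlier lower bound on the local rate of the methods considered here.

Section 2 describes the algorithms and Section 3 proves the upper bounds. Section 4 constructs the slow runs, Section 5 analyzes the remedy, and Section 6 contains conclusions.

**Notation**

We write $g=\nabla f$, $H=\nabla^2f$, $g_k=g(x_k)$, $H_*=H(x_*)$, and $r_k=e_{k+1}/e_k$. Norms are Euclidean, except for the Frobenius norm $\|\cdot\|_F$, and $\kappa(B)$ is the condition number of $B$. For a vector $s\ne0$, let $\hat s=s/\|s\|$.

## 2. Algorithms.

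The methods use the block updates of Schnabel (1983). Let $Z$ have full column rank and let $Z^TY$ be symmetric and positive definite. The BFGS update of $B$ with the pair $(Z,Y)$ is

$$B_+^{-1}=(I-ZWY^T)B^{-1}(I-YWZ^T)+ZWZ^T,\qquad W=(Z^TY)^{-1}. \tag{2.1}$$

The PSB update, when $Z$ has orthonormal columns, is

$$B_+=(I-ZZ^T)B(I-ZZ^T)+YZ^T+ZY^T-ZZ^TYZ^T. \tag{2.2}$$

Both updates are invariant under $(Z,Y)\mapsto(ZR,YR)$ for nonsingular $R$, so $Z$ may always be taken orthonormal.

**Algorithm 2.1.**

0) Choose $x_1$, a positive definite $B_0$, and an $n\times q$ matrix $U_1$ of rank $q$. Set $V_1=H(x_1)U_1$. Update $B_0$ with $(U_1,V_1)$ to obtain $B_1$, and set $k=1$.

1) Choose an $n\times q$ matrix $U_{k+1}$ of rank $q$.

2) Set $s_k=-\mu_kB_k^{-1}g_k$ and $x_{k+1}=x_k+s_k$. Compute $g_{k+1}$ and $V_{k+1}=H(x_{k+1})U_{k+1}$ in parallel.

3) Update $B_k$ with $(s_k,\,g_{k+1}-g_k)$.

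4) Update the result with $(U_{k+1},V_{k+1})$ to obtain $B_{k+1}$. Increase $k$ and go to 1).

The steplength $\mu_k=1$ is used whenever it satisfies

$$f(x_{k+1})\le f(x_k)+\alpha g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\beta g_k^Ts_k, \tag{2.3}$$

where $0<\alpha<1/2$ and $\alpha<\beta<1$. As in the original analysis, the finite differences are treated as exact. We omit the safeguards against indefiniteness, which are inactive in the local setting.

**The three original methods**

In UPS and UBS the matrices $U_k$ cycle through $m$ disjoint blocks of columns of the identity. UPS uses (2.2) and UBS uses (2.1).

CBS uses (2.1) and takes $U_{k+1}$ orthogonal to $V_k,\dots,V_{k-m+2}$, or to those of them that exist. Any remaining choice is assumed to depend only on the earlier $U$'s and $V$'s.

**A method with repeated updates**

We designate by CBR the method obtained from CBS by inserting one step between 3) and 4):

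3a) Update the result with the stored pair $(U_k,V_k)$.

The step update remains permanent, and the number of evaluations per trial point is unchanged.

## 3. Convergence Analysis.

We first express each iteration as a product of projections. We then show that one sweep leaves an error matrix of small rank, and that each slow step reduces a volume associated with that matrix.

**Assumptions 3.1.**

The function $f$ is twice continuously differentiable near $x_*$, $g(x_*)=0$, $H_*$ is positive definite, and $H$ is Lipschitz continuous near $x_*$. Also $n=mq$ with $m\ge2$.

These assumptions hold throughout.

**Definition**

A run is *regular* if $\sum e_k<\infty$, the matrices $B_k$ are positive definite with $B_k$ and $B_k^{-1}$ bounded, and $\mu_k=1$ for all large $k$.

Our upper bounds are trivial for a run that reaches $x_*$, so their proofs assume $e_k>0$.

We take $x_*=0$. For the BFGS methods we change variables so that $H_*=I$. This preserves (2.1) and the relations $U_i^TV_l=0$. For these methods set $E_k=B_k^{-1}-I$ and $D_k=-I$. For UPS we keep the original variables and set $E_k=B_k-H_*$ and $D_k=B_k$.

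Every pair used in an update has the form $Y=\tilde HZ$, where $\tilde H$ is a Hessian or an average of Hessians. Substitution in (2.1) or (2.2) gives, for orthonormal $Z$ and bounded $E$,

$$E_+=(I-ZZ^T)E(I-ZZ^T)+O(\|\tilde H-H_*\|).$$

This projection form is well known; see e.g. Gower and Richtárik (2017).

Let $\Pi_k$ be the orthogonal projection onto the range of $U_k$, and let $P_k=I-\Pi_k$ and $S_k=I-\hat s_k\hat s_k^T$. Set $T_k=P_{k+1}S_k$, except that $T_k=P_{k+1}P_kS_k$ for CBR. Then

$$E_{k+1}=T_kE_kT_k^T+O(e_k+e_{k+1}),\qquad \Pi_kE_k=O(e_k), \tag{3.1}$$

and a unit step satisfies

$$D_kx_{k+1}=E_kx_k+O(e_k^2). \tag{3.2}$$

On a quadratic these remainders vanish. Constants in $O(\cdot)$ may depend on the problem and the run, but not on iteration indices.

**Lemma 3.1.**

For each of the four methods, every run with $x_1$ and $B_0$ sufficiently close to $x_*$ and $H_*$ is regular and takes only unit steps. Every regular run has $r_k\to0$.

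*Proof.* If $\|E_k\|$ and $e_k$ are small, (3.2) shows that the unit step makes $r_k$ small. Then $(f(x_{k+1})-f(x_k))/g_k^Ts_k$ is near $1/2$ and $g_{k+1}^Ts_k/g_k^Ts_k$ is near $0$, so (2.3) holds. Induction with (3.1) gives $e_k\le2^{1-k}e_1$ and $\|E_k\|\le\|E_1\|+O(e_1)$. This proves the first statement.

For a regular run, (3.1) gives

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_k\hat s_k\|^2+O(e_k+e_{k+1}).$$

Summing shows that $E_k\hat s_k\to0$, and hence $(B_k-H_*)\hat s_k\to0$. For a convergent run with unit steps, this condition implies $r_k\to0$ (Dennis and Moré (1974)). □

In particular, in a regular run $e_k$ is eventually decreasing and $\sum_{k\ge j}e_k=O(e_j)$.

On a quadratic the effect of the extra directions can be described exactly.

**Theorem 3.1.**

Apply CBS, with any positive steplengths, to a strictly convex quadratic. There is a subspace $X$ of dimension $m$ containing $x_k$ and the range of $E_k$ for all $k\ge m$. From iteration $m$ on, the run is a run of CBS with $q=1$ on $X$.

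*Proof.* The ranges of $U_1,\dots,U_m$ are mutually orthogonal, and $\Pi_{k+m}=\Pi_k$. For $1\le j\le m$, choose a unit vector $u_j$ in the range of $\Pi_j$ such that $\Pi_jx_j$ is a multiple of $u_j$. Let

$$X_j=\{x:\Pi_jx\in\operatorname{span}(u_j)\}.$$

Every $P_i$ maps $X_j$ into itself. The space $X_j$ contains $x_j$, and it contains the range of $E_j$ because $\Pi_jE_j=0$.

If $X_j$ contains $x_k$ and the range of $E_k$, then it contains $s_k=-\mu_k(I+E_k)x_k$. It therefore contains $x_{k+1}$ and the range of $P_{k+1}S_kE_k$. So it contains $x_k$ and the range of $E_k$ for all $k\ge j$.

Take $X=\bigcap_jX_j=\operatorname{span}(u_1,\dots,u_m)$. On $X$, the projection $P_j$ acts as $I-u_ju_j^T$, which proves the last statement. □

For general functions we use an approximate form of this reduction.

**Lemma 3.2.**

In a regular run of CBS, CBR, or UPS, for large $j$ and distinct $i,l\in\{j,\dots,j+m-1\}$,

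$$\Pi_i\Pi_l=O(e_j),\qquad \Pi_j+\dots+\Pi_{j+m-1}=I+O(e_j). \tag{3.3}$$

For CBS and UPS, the product $T_{j+m-2}\cdots T_jP_j$ is within $O(e_j)$ of a matrix with rank at most $m-1$ and norm at most one.

*Proof.* For UPS, (3.3) holds without remainders. For the other methods, orthonormalize each block. If $l<i$, then $U_i^TH(x_l)U_l=0$, so $U_i^TU_l=O(e_j)$. Thus the square matrix $U=[U_j,\dots,U_{j+m-1}]$ satisfies $U^TU=I+O(e_j)$. Hence $UU^T=I+O(e_j)$, and (3.3) follows.

By (3.3), $P_{j+m-1}\cdots P_j=O(e_j)$. The product in the lemma is obtained by inserting $m-1$ factors $S_i$ into this one. Each insertion changes it by a matrix of rank at most one. Its $m$th singular value is therefore $O(e_j)$, and we may truncate its singular value decomposition. □

Logarithms of determinants are a standard tool for quasi-Newton methods (Byrd and Nocedal (1989)). We use one with an adjustable scale. For $\theta>0$, define

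$$G(A)=(I+\theta^{-2}AA^T)^{-1},\qquad \Phi(A)=-\ln\det G(A)\ge0.$$

**Lemma 3.3.**

Let $Z$ have orthonormal columns, $A_+=(I-ZZ^T)A$, and $\Delta=\Phi(A)-\Phi(A_+)$. Then $\Delta\ge0$ and

$$ZZ^T\preceq G(A_+)\preceq G(A)+\sqrt\Delta\,I.$$

*Proof.* Write $G=G(A)$ and $\Gamma=Z^TGZ$, so $0\prec\Gamma\preceq I$. In an orthonormal basis beginning with $Z$, the matrix $G(A_+)^{-1}$ is block diagonal. Its blocks are $I$ and the second diagonal block of $G^{-1}$. The Schur complement formulas give

$$e^{-\Delta}=\det\Gamma,\qquad G(A_+)=ZZ^T+(G-GZ\Gamma^{-1}Z^TG).$$

So $\Delta\ge0$. The term in parentheses is positive semidefinite, which gives the lower bound.

Rotate the columns $z_i$ of $Z$ so that $\Gamma=\operatorname{diag}(\cos^2\phi_i)$, with $0\le\phi_i<\pi/2$. Then $\sin^2\phi_i\le1-e^{-\Delta}\le\Delta$. The $z_i$ are orthogonal for both of the forms $G$ and $I-G$. By Bessel's inequality for these forms, for a unit vector $w$ we can write

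$$z_i^TGw=a_i\cos\phi_i,\qquad z_i^T(I-G)w=b_i\sin\phi_i,\qquad \sum_i(a_i^2+b_i^2)\le1.$$

The quadratic form $(a\cos\phi+b\sin\phi)^2-a^2$ has eigenvalues $\pm\sin\phi$. Hence

$$w^T(G(A_+)-G)w=\sum_i\big[(a_i\cos\phi_i+b_i\sin\phi_i)^2-a_i^2\big]\le\sqrt\Delta.\qquad\square$$

**Theorem 3.2.**

Every regular run of CBS, UPS, or UBS satisfies

$$\limsup_{k\to\infty}\frac{\ln e_k}{k^2}\le-\frac{\nu^2}{24d},$$

with the following constants.

| Method | $d$ | $\nu$ |
|---|---|---|
| CBS | $m-1$ | $1$ |
| UPS | $m-1$ | $1/\limsup_k\kappa(B_k)$ |
| UBS | $n$ | $1$ |

For CBS with unit steps on a quadratic, in variables with $H_*=I$, the condition $\|E_1\|\le1/10$ implies

$$e_{m+k}\le e_m\exp\Big(-\frac{k^2}{26(m-1)}\Big)\qquad\text{for all }k\ge0. \tag{3.4}$$

*Proof.* Fix $\eta\in(0,1)$. For large $K$, let $j=\lceil\eta K\rceil$ and $\mathcal I=\{j+m-1,\dots,K-1\}$. Since $r_k\to0$, we have $e_j\le\exp(-K)$ for all large $K$.

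Let $A_{j+m-1}$ be the matrix given by Lemma 3.2. For UBS, use the product itself. Define $A_{k+1}=T_kA_k$. These matrices have rank at most $d$ and norm at most one. Since projections do not increase the remainders in (3.1),

$$E_k=A_kE_jA_k^T+O(e_j)$$

uniformly for $k\ge j+m-1$.

We now count the steps with large $r_k$. Let $\theta=\exp(-\tau)$ with $0\le\tau\le K$, so that $e_j\le\theta$. Let $w_k$ be the unit vector along $D_kx_{k+1}$. We have $\|G(A_k)^{1/2}A_k\|\le\theta$ and $G(A_k)\preceq I$. Therefore (3.2) gives

$$w_k^TG(A_k)w_k\le(C\theta/r_k)^2,$$

where $C$ is independent of $K$, $k$, and $\theta$. Choose $\Lambda\ge1$ with $(C/\Lambda)^2\le\eta\nu/2$. Call $k\in\mathcal I$ *slow* if $r_k\ge\Lambda\theta$.

Next, $\hat s_{k+1}=-\hat x_{k+1}+O(r_{k+1})$. Also $(x^TBx)^2\ge\|x\|^2\|Bx\|^2/\kappa(B)$ for positive definite $B$. So for all three methods and large $K$,

$$(\hat s_{k+1}^Tw_k)^2\ge\nu-\eta\nu/2.$$

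Apply $S_k$, $P_{k+1}$, and $S_{k+1}$ in turn to $A_k$, and let $\Delta_1,\Delta_2,\Delta_3$ be the decreases in $\Phi$. By Lemma 3.3,

$$(\hat s_{k+1}^Tw_k)^2\le w_k^TG(A_k)w_k+\sqrt{\Delta_1}+\sqrt{\Delta_2}+\sqrt{\Delta_3}. \tag{3.5}$$

For slow $k$ it follows that $\Delta_1+\Delta_2+\Delta_3\ge\nu^2(1-\eta)^2/3$. Each decrease is counted for at most two values of $k$. All the decreases together total at most

$$\Phi(A_{j+m-1})\le d\ln(1+\theta^{-2})\le d(2\tau+1).$$

Thus, with $b=12d/(\nu^2(1-\eta)^2)$,

$$\#\{k\in\mathcal I:\ln(1/r_k)\le\tau-\ln\Lambda\}\le b(\tau+\tfrac12).$$

For large $K$ the numbers $\ln(1/r_k)$ are positive and $|\mathcal I|/b+\ln\Lambda\le K$. Integrating their distribution function gives

$$\ln\frac1{e_K}\ge\sum_{k\in\mathcal I}\ln\frac1{r_k}\ge\int_0^{|\mathcal I|/b}\Big(|\mathcal I|-b\big(\omega+\ln\Lambda+\tfrac12\big)\Big)d\omega=\frac{|\mathcal I|^2}{2b}-O(K).$$

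Divide by $K^2$, let $K\to\infty$, and then let $\eta\to0$. This proves the first statement.

For (3.4), take $j=1$. There are no remainders, and every $r_k\le1/10$. If $r_k\ge\theta$, then $\theta\le1/10$, the first term on the right of (3.5) is at most $0.01$, and the left side is at least $1-r_{k+1}^2\ge0.99$. The number of such $k\ge m$ is therefore at most

$$\frac{6(m-1)}{0.98^2}\ln(1+\theta^{-2})\le13(m-1)\tau.$$

The same integration gives (3.4). □

## 4. Examples of Slow Convergence.

We now show that the power $k^2$ cannot be improved. When $E_k$ has rank one, $x_{k+1}$ lies along its range and $s_k$ is nearly parallel to $x_k$. In the limit of small $E_k$, the directions of the iterates obey a three-term recurrence. We find a solution of this recurrence that moves with the sweep, and then perturb it to an exact run.

Let $u_1,\dots,u_m$ be an orthonormal basis of $R^m$. Extend it by $u_{i+m}=-u_i$, and define the orthogonal matrix $Q$ by $Qu_i=u_{i+1}$.

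**Lemma 4.1.**

For every $m\ge3$ there are $\rho\in[1/4,1)$, $c\in(0,1)$, and unit vectors $v_k=Q^kv_0$ such that $v_k^Tv_{k+1}=c$ and

$$(I-u_{k+1}u_{k+1}^T)(v_{k+1}-cv_k)=\rho v_{k+2}. \tag{4.1}$$

*Proof.* Define polynomials in $t$ by

$$\chi_0=0,\qquad\chi_1=1,\qquad\chi_{j+1}=\chi_j-t\chi_{j-1}.$$

Let $(0,t_1)$ be the largest interval of this form on which $\chi_1,\dots,\chi_{m-1}$ are positive. For $m=3$ we have $t_1=\infty$. For $m\ge4$ we have $t_1\le1$, since $\chi_3=1-t$. In that case $\chi_{m-1}(t_1)=0$. Indeed, if an earlier $\chi_j$ were the first to vanish at $t_1$, then $\chi_{j+1}(t_1)$ would be negative.

For $0<t<t_1$, put

$$\rho=(t\chi_{m-1})^{1/m},\qquad c=t/\rho,\qquad \xi_{j+1}=\chi_j\rho^{-j}\quad(0\le j\le m-1),$$

and extend by $\xi_{j+m}=-\xi_j$. Then $\xi_0=-1/c$, $\xi_1=0$, and

$$\rho\xi_{j+2}=\xi_{j+1}-c\xi_j\qquad(0\le j\le m-2). \tag{4.2}$$

Define $v_k$ by $u_i^Tv_k=\xi_{k-i}/(\xi_1^2+\dots+\xi_m^2)^{1/2}$. These are unit vectors with $v_{k+1}=Qv_k$. The components of (4.1) along $u_k,\dots,u_{k-m+2}$ are the equations (4.2). The component along $u_{k+1}$ holds because $\xi_1=0$. It remains to choose $t$ so that $c$ equals

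$$\gamma=v_k^Tv_{k+1}=\frac{\sum_{j=2}^{m-1}\xi_j\xi_{j+1}}{\sum_{j=2}^m\xi_j^2}\le1.$$

As $t\to0$, we have $\chi_j\to1$ for $j\ge1$. Hence $\rho\to0$, $\gamma\sim\rho$, and $c\sim\rho^{m-1}$. Since $m\ge3$, this gives $c<\gamma$ for small $t$. As $t\to t_1$, we have $c\to\infty$; for $m=3$ this is because $c=t^{2/3}$. By continuity, $c=\gamma$ for some $t$. For this $t$, (4.1) gives $\rho^2\le1-c^2$, so $\rho,c<1$.

Finally, suppose that $\rho<1/4$. Then $t=c\rho<1/4$, and induction gives $\chi_j/2\le\chi_{j+1}\le\chi_j$ for $j\ge1$. Thus $\rho\xi_{j+1}\le\xi_j\le\xi_{j+1}$ for $2\le j\le m-1$, and so $c=\gamma\ge\rho/2$. Since $\chi_2=1$, we also have $\chi_{m-1}\ge2^{3-m}$. Therefore

$$\rho^m=c\rho\chi_{m-1}\ge2^{2-m}\rho^2.$$

This implies $\rho\ge1/2$, a contradiction. □

**Theorem 4.1.**

Let $m\ge3$ and $q\ge1$. Consider CBS on any strictly convex quadratic, or UBS or UPS on $f(x)=\|x\|^2/2$. There are $x_1$ and $B_0$, arbitrarily close to $x_*$ and $H_*$, for which the run is regular, takes only unit steps, and satisfies

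$$e_k=\rho^{\,k^2+O(k)},$$

where $\rho\in[1/4,1)$ is given by Lemma 4.1. In particular, $e_{k+\ell}/e_k^{\,p}\to\infty$ for every fixed $\ell\ge1$ and $p>1$.

*Proof.* In each case we may take $H_*=I$. The ranges of the $U_k$ then cycle through an orthogonal decomposition of $R^n$ that does not depend on $x_1$ or $B_0$. Choose a unit vector $u_i$ in the $i$th block. If $x_k$ and the range of $E_k$ lie in the span of the $u_i$, they remain there, and $P_k$ acts as $I-u_ku_k^T$. So it suffices to work in $R^m$.

Suppose that $x_k=\pm e_kv$ and $E_k=\sigma ww^T$, where $v$ and $w$ are unit vectors. The unit step gives

$$x_{k+1}=-\psi(\sigma)(w^Tx_k)w,$$

where $\psi(\sigma)=\sigma$ for BFGS and $\psi(\sigma)=-\sigma/(1+\sigma)$ for PSB. The step is parallel to $s=v+\psi(\sigma)(w^Tv)w$.

Apply $Q^{-k}$ to the vectors at iteration $k$. By (3.1), the iteration becomes the fixed map

$$F(v,w,\sigma)=\Big(Q^{-1}w,\ \frac{Q^{-1}w'}{\|w'\|},\ \sigma\|w'\|^2\Big),\qquad w'=(I-u_1u_1^T)(I-\hat s\hat s^T)w.$$

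By Lemma 4.1, $(v_0,v_1,0)$ is a fixed point, at which $\|w'\|=\rho$. The map is smooth near this point.

We need an orbit that converges to the fixed point with $\sigma\ne0$. We obtain it by the classical Lyapunov–Perron construction. Choose local coordinates $z$ centered at the fixed point, with $\sigma$ as one coordinate. Write $F(z)=Lz+N(z)$, where $N$ and its derivative vanish at $0$. The formula for $F$ shows that $\sigma(Lz)=\rho^2\sigma(z)$.

Choose $\vartheta\in(\rho^2,1)$ that is not the modulus of an eigenvalue of $L$. Split the coordinate space as $X_-\oplus X_+$ according to the eigenvalues of modulus below and above $\vartheta$, and split $N=N_-+N_+$ accordingly. The functional $\sigma$ is a left eigenvector for $\rho^2$, so it vanishes on $X_+$. Hence there are arbitrarily small $\zeta\in X_-$ with $\sigma(\zeta)>0$. Consider the equations

$$z_k=L^k\zeta+\sum_{i=0}^{k-1}L^{k-1-i}N_-(z_i)-\sum_{i=k}^\infty L^{k-1-i}N_+(z_i),\qquad k\ge0,$$

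where negative powers are taken on $X_+$.

The powers of $L/\vartheta$ on $X_-$ decay geometrically, as do those of its inverse on $X_+$. The Lipschitz constant of $N$ tends to zero at the origin. So for small $\zeta$, the right side is a contraction on a ball of radius $O(\|\zeta\|)$ in the norm $\sup_k\vartheta^{-k}\|z_k\|$. Its fixed point satisfies

$$z_{k+1}=F(z_k),\qquad z_k=O(\vartheta^k\|\zeta\|),\qquad \sigma(z_0)=\sigma(\zeta)>0.$$

Start the algorithm from the state $z_1$, with any $e_1>0$. This state is an image under $F$, so $E_1u_1=0$ and we may take $B_0=B_1$. For small $\zeta$ and $e_1$, Lemma 3.1 shows that the run is regular and all unit steps are accepted.

Along the orbit, $\|w'\|\to\rho$ and $w^Tv\to c$ geometrically. Hence $\sigma_k$ and $r_k=|\psi(\sigma_k)\,w^Tv|$ both lie between positive constant multiples of $\rho^{2k}$. Multiplying the ratios $r_k$ proves the theorem. □

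These starting values are specially chosen. For $m=3$, Theorem 3.1 lets us show that order one also occurs stably.

**Theorem 4.2.**

Let $n=3q$. For every strictly convex quadratic there is a nonempty open set of pairs $(x_1,B_0)$ from which CBS converges with $e_k\ge3^{-k^2/2-O(k)}$.

*Proof.* First work in $R^3$, with $H_*=I$ and now with $u_{i+3}=u_i$. After a unit step we have $u_{k-1}^Tx_k=0$ and $E_ku_k=0$. Consider states in which $x_k$ is parallel to $u_k+yu_{k+1}$, and $E_k$ has the matrix

$$p\begin{pmatrix}1&h\\h&h^2/J\end{pmatrix}$$

in the basis $u_{k+1},u_{k+2}$. Take $(y,h,J,p)$ near $(2,2,-10,0)$.

Then $x_{k+1}$ is parallel to $u_{k+1}+hu_{k+2}$. Up to terms $O(p)$, the map $T_k$ fixes $u_{k+2}$ and sends $u_{k+1}$ to $-yu_k/(1+y^2)$. The next state is therefore

$$y'=h,\qquad h'=-\frac{Jy}{(1+y^2)h}+O(p),\qquad J'=J+O(p),\qquad p'=p\Big(\frac{h^2}J+O(p)\Big).$$

At $J=-10$ and $p=0$, the point $(y,h)=(2,2)$ is fixed. The Jacobian in $(y,h)$ has characteristic polynomial $\lambda^2+\lambda+3/5$, whose roots have modulus $\sqrt{3/5}$. So in a suitable norm, the distance $\delta$ from $(y,h)$ to $(2,2)$ satisfies, locally,

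$$\delta'\le0.9\,\delta+C(|J+10|+|p|),\qquad |J'-J|\le C|p|,\qquad |p|/3\le|p'|\le|p|/2.$$

By induction, a state that starts sufficiently close remains in this neighborhood. There $r_k$ is comparable to $|p_k|\ge3^{1-k}|p_1|$. This gives the bound when $p_1\ne0$.

Embed one such run in $R^n$ as before. Its vectors $\Pi_jx_j$, $j=1,2,3$, are nonzero. For all nearby $(x_1,B_0)$, unit steps are accepted, and Theorem 3.1 reduces the run at iteration 3 to the span of the corresponding three vectors. The reduced state $(y,h,J,p)$ depends continuously on $(x_1,B_0)$, so the same estimates apply. □

## 5. Restoring Quadratic Convergence.

The source of the difficulty is easy to identify on a quadratic. After the update along $U_k$, a unit step gives $\Pi_kx_{k+1}=0$. But $\Pi_ks_k=-\Pi_kx_k$ need not vanish, so the step update puts error back into the block just corrected. This happens only once: if the block is corrected again, both ends of the next step are orthogonal to it. Step 3a) makes that second correction.

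On a general function, a very short step can magnify the remainders in the matrix. The proof below offsets this against the progress that made the step short. A similar balance appears in the analysis of Broyden's method by Gay (1979).

**Theorem 5.1.**

Every regular run of CBR converges Q-superlinearly and satisfies $e_{j+m}=O(e_j^2)$. On a strictly convex quadratic, CBR with unit steps gives $x_{m+1}=x_*$, or terminates earlier, from any $x_1$ and any positive definite $B_0$. If $m=2$, the same conclusions hold for CBS.

*Proof.* Superlinear convergence is Lemma 3.1. Take $j$ large enough that $r_k\le1/2$, and hence $\|s_k\|\ge e_k/2$, for $k\ge j$. We prove by induction on $k$ that

$$\Pi_lE_k=O(e_j^2/e_k),\qquad \Pi_lx_{k+1}=O(e_j^2)\qquad(j\le l\le k\le j+m-1). \tag{5.1}$$

The second estimate follows from the first by (3.2). For $k=j$ the first is contained in (3.1).

Assume (5.1) up to some $k<j+m-1$. By (3.1),

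$$\|\Pi_lE_{k+1}\|\le\|\Pi_lP_{k+1}P_kS_kE_k\|+O(e_j).$$

For $l=k$ and $l=k+1$, (3.3) gives $\Pi_lP_{k+1}P_k=O(e_j)$.

For $j\le l<k$, (3.3) gives $\Pi_lP_{k+1}P_k=\Pi_l+O(e_j)$. The induction hypothesis applies to both $x_k$ and $x_{k+1}$, so $\Pi_ls_k=O(e_j^2)$. Hence

$$\|\Pi_lS_kE_k\|\le\|\Pi_lE_k\|+\|\Pi_l\hat s_k\|\,\|E_k\|=O(e_j^2/e_k).$$

Since $e_j\le e_j^2/e_k\le e_j^2/e_{k+1}$, this proves (5.1) for $k+1$. The induction has only $m-1$ steps, so its constants are independent of $j$.

Now take $k=j+m-1$, sum the second estimate over $l$, and use (3.3). This gives $e_{j+m}=O(e_j^2)$. On a quadratic, start the same induction at $j=1$. Every remainder is zero, so $x_{m+1}=0$.

For CBS with $m=2$, (3.1) and (3.2) give $\Pi_jx_{j+1}=O(e_j^2)$. By (3.3), $x_{j+1}=\Pi_{j+1}x_{j+1}+O(e_j^2)$. Since $E_{j+1}\Pi_{j+1}=O(e_{j+1})$, (3.2) gives $x_{j+2}=O(e_j^2)$. Again the remainders vanish on a quadratic. □

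Termination can also be obtained from the choice of directions alone, at the price of more iterations. On a strictly convex quadratic, run Algorithm 2.1 with BFGS updates and unit steps, without step 3a). Let $U_{2l-1}=U_{2l}$ be the $l$th of $m$ mutually conjugate blocks. Then $x_{2l}$ and the range of $E_{2l}$ are orthogonal to block $l$. Every later step and update preserves this property. Hence $E_{2m-1}=0$ and $x_{2m}=x_*$.

## 6. Conclusions.

For $m\ge3$, the three methods with permanent step updates have worst-case local error $\exp(-\Theta(k^2))$, and so have worst-case R-order one. CBS is $m$-step quadratically convergent exactly when $m\le2$, the case $m=1$ being Newton's method. Its extra gradients nevertheless have a definite effect: they reduce the effective dimension from $n$ to $n/q$, and the resulting iteration bound decreases like $q^{-1/2}$. One further update from stored data makes permanent step updates compatible with $m$-step quadratic convergence.

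Two theoretical questions remain. The worst-case coefficient of $k^2$ for CBS lies between $1/(24(m-1))$ and $\ln4$, and we have not determined its dependence on $m$. We have also proved that order one occurs on an open set only for $m=3$.

Our results concern exact derivative information. The loss of order is asymptotic, and does not conflict with the good performance reported for these methods at moderate accuracy. We have not tested CBR numerically.
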